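# A short proof of the spectral gap estimates for the hyperbolic Gaussian

Claude

*Autonomous unpublished manuscript*

## Abstract

The diffusion on $\mathbb H^n$, $n\ge2$, with invariant law $\mu_c\propto e^{-cr^2/2}\,d\mathrm{vol}$ relaxes at a rate given by its spectral gap $\lambda_1(c)$. A recent paper shows that this gap grows linearly for large $c$, collapses exponentially for small $c$ and always lies in the first spherical harmonic sector. We derive the growth and the collapse from one elementary inequality, applied to two explicit concave functions. The inequality needs only an integration by parts, Cauchy–Schwarz and the Poincaré inequalities of a half-line and a sphere. The statement about sectors follows by differentiating eigenfunctions.

The shorter argument also gives more. An explicit ratio of integrals determines the gap within a factor two for every $n\ge2$ and $c>0$. For fixed $n$ we find the exact asymptotics as $c\downarrow0$ and prove the predicted three term expansion as $c\to\infty$. This answers both spectral questions left open in that paper.

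## 1 Introduction

A score based generative model starts its sampler from the equilibrium of a forward diffusion, so the mixing rate of that diffusion matters. Brownian motion on hyperbolic space has no equilibrium, and a natural remedy is the confining potential $cr^2/2$. The main result of [1] describes the spectral gap of the confined process in four parts.

- **(a)** For $c>n-1$ one has $\lambda_1(c)\ge c-(n-1)$, and $\lambda_1(c)\le c-\frac23(n-1)+o(1)$ as $c\to\infty$ [1, Theorems 3.1 and 3.5].
- **(b)** The nonzero radial spectrum is the degree one spectrum shifted by $c$, and the gap is attained in degree one [1, Proposition 3.3].
- **(c)** For $c\le1$ the gap is at most $C\sqrt c\,e^{-1/(2c)}$ if $n=2$, and at most $C(n)e^{-2(n-2)/c}$ if $n\ge3$ [1, Theorem 3.6].
- **(d)** An explicit positive lower bound holds for every $c$, and $\lambda_1(c)\ge C_n\sqrt c\,e^{-(n-1)^2/(2c)}$ for $c\le(n-1)/4$ [1, Theorem 3.7].

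In [1] each part has its own method. Part (a) uses the Bakry–Émery criterion and a rescaled Rayleigh quotient. Part (b) uses polar decomposition, after Weyl's limit point criterion has identified the operator domains. Part (c) uses a cutoff test function. Part (d) cuts the half-line in two and combines capacity, Poincaré and Hardy type inequalities through a case distinction, after which their constants must be estimated.

This note makes three contributions.

- **One inequality for the upper and lower bounds (Section 3.1).** We divide by a concave approximation to the slowest mode. Concavity preserves the radial Poincaré inequality, and the singular angular potential is replaced by a bounded one. Two choices of approximation give (a), (c) and (d), with no cutoff and no gluing of regions.
- **Sharp asymptotics from the same computation (Sections 3.2 and 3.4).** The two sides of the inequality agree asymptotically in both regimes. In particular $\lambda_1(c)-c\to-\frac23(n-1)$ as $c\to\infty$, and the collapse exponent is $2(n-2)$ for $n\ge4$. Both questions are posed in [1, Section 6].
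- **The spectral shift without endpoint analysis (Section 3.3).** We work with smooth eigenfunctions on $\mathbb H^n$, where the origin is an ordinary point.

No result of [1] is used in the proofs.

**Related work.** To our knowledge [1] contains the only earlier proof of (a)–(d). We take from it the sector decomposition, the commutation identity and the use of radial log-concavity. The expansion in Theorem 3.2 is derived there formally, starting from the profile $s$. The function $\tanh(s/2)$, our second profile when $n=2$, appears there as a capacity minimiser on $[0,1]$.

The tools are classical. Separating radial and spherical variance follows Bobkov [2] and Bonnefont, Joulin and Ma [3]. The half-line Poincaré inequality is a case of the Brascamp–Lieb inequality [4]. Division by a positive function is the ground state representation, reviewed in [5], and the bound $\lambda_1\ge b$ below is of Barta's type.

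Our Cauchy–Schwarz step is a variant of Thirring's inequality [6, 7] and is close to the harmonic mean bounds of Veysseire [8] and [3, Lemma 3.1]. Böttcher, Stollmann and Tautenhahn [9, Theorem 3.2] prove a related abstract bound, which would give a factor three in place of two in Theorem 3.4(i). Other Poincaré inequalities for radial measures on hyperbolic space appear in [10, 11]. What we add is the choice of the two profiles and the use of their concavity.

## 2 The confined diffusion and its invariant law

Throughout, $n\ge2$, $m=n-1$ and $c>0$. The curvature is $-1$, and $(r,\theta)$ are polar coordinates about a point $o$. Put $W=cr^2/2$ and $L=\Delta-\nabla W\cdot\nabla$. On $(0,\infty)$ define

$$
w(s)=\sinh^m(s)\,e^{-cs^2/2},\qquad a=\frac{w'}w=m\coth s-cs,\qquad V=\frac m{\sinh^2s},
$$

so that

$$
-a'=c+V. \tag{1}
$$

Integrals without limits in $s$ are over $(0,\infty)$. With $Z=\int w<\infty$ and $\sigma$ the uniform law on $S^{n-1}$, we have $d\mu_c=Z^{-1}w\,ds\,d\sigma$.

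The function $Lr^2=2+2mr\coth r-2cr^2$ is bounded above, so the diffusion does not explode. Symmetry then makes $\mu_c$ invariant, and the smooth positive transition density makes it the only invariant law. Also $\mathrm{Ric}+\nabla^2W\ge c-m$, because $\nabla^2(r^2/2)$ has eigenvalues $1$ and $r\coth r\ge1$. These standard observations are as in [1], and we do not need them below.

The gap $\lambda_1(c)$ is the infimum of $\mu_c(|\nabla f|^2)/\mathrm{Var}_{\mu_c}(f)$ over nonconstant $f\in H^1(\mu_c)$. If $Y$ is a spherical harmonic of degree $\ell$, then $-L$ acts on the profile $g$ of $g(r)Y(\theta)$ by

$$
A_\ell=-\partial_s^2-a\,\partial_s+\frac{\ell(\ell+n-2)}{\sinh^2s}.
$$

The Rayleigh quotient of $g(r)\theta_1$ is $\mathcal E(g)/\int g^2w$, where

$$
\mathcal E(g)=\int(g'^2+Vg^2)\,w .
$$

We use three textbook facts; see [12] for analysis on weighted manifolds.

- **(S1)** If $\psi$ has mean zero on $S^{n-1}$, then $\sigma(|\nabla\psi|^2)\ge m\,\sigma(\psi^2)$, with equality for $\psi=\theta_1$.
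- **(S2)** On a complete manifold with a smooth positive weight, $C_c^\infty$ is dense in $H^1$ and the weighted Laplacian is essentially self-adjoint on $C_c^\infty$. Its eigenfunctions are exactly the nonzero smooth $L^2$ solutions of the eigenvalue equation, and they lie in $H^1$.
- **(S3)** On a complete manifold, $-\Delta+Q$ has compact resolvent if $Q$ is continuous and tends to $+\infty$ at infinity.

## 3 The spectral gap from two concave profiles

### 3.1 One inequality bounds the gap on both sides

**Proposition 3.1 (Concave profiles).** *Let $h$ be smooth, concave and strictly increasing on $[0,\infty)$, with $h(0)=0$. Suppose that $A_1h=(b+U)h$ for a constant $b$ and a function $U$ with $0\le U\le c-b$. Let $\nu$ be the probability measure proportional to $h^2w\,ds$. Then*

$$
b+\nu\Big(\frac{cU}{c+U}\Big)\ \le\ \lambda_1(c)\ \le\ b+\nu(U). \tag{2}
$$

The proof is in Appendix A.1. The right side is the Rayleigh quotient of $h(r)\theta_1$. The two integrands differ by the factor $1+U/c$, so we look for profiles that make $U$ small compared with $c$.

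### 3.2 The gap grows linearly at strong confinement

**Theorem 3.2 (Strong confinement).** *For every $n\ge2$ and $c>0$,*

$$
c-\tfrac23(n-1)\le\lambda_1(c)\le c .
$$

*For fixed $n$, as $c\to\infty$,*

$$
\lambda_1(c)=c-\frac23(n-1)+\frac{4(n-1)(n+2)}{45\,c}+O(c^{-2}).
$$

This contains (a). The proof (Appendix A.2) takes $h(s)=s$, the profile of the slowest Euclidean mode. For this choice $U$ is bounded independently of $c$.

### 3.3 Differentiation shifts the spectrum by $c$

Let $\lambda^{(\ell)}$ be the bottom of the spectrum of $-L$ in degree $\ell$, with the constants removed when $\ell=0$.

**Proposition 3.3 (The spectral shift).** *For $n\ge2$ and $c>0$ the spectrum of $-L$ is discrete. For each $\Lambda>0$, the map $F(r)\mapsto F'(r)\theta_1$ is an isomorphism from the radial eigenspace at $\Lambda$ onto the space of eigenfunctions of the form $g(r)\theta_1$ at $\Lambda-c$. Moreover $\lambda^{(\ell)}\ge\lambda^{(1)}$ for $\ell\ge1$, and*

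$$
\lambda_1(c)=\lambda^{(1)}=\lambda^{(0)}-c .
$$

This is (b), including multiplicities. The inverse map is a multiple of a weighted divergence (Appendix A.3). As in [1], testing with $r$ and with $\sinh(r)\,\theta_1$ gives the two auxiliary upper bounds recorded there:

$$
\lambda_1(c)\le\frac1{\mathrm{Var}_{\mu_c}(r)}-c,\qquad \lambda_1(c)\le1+\frac n{\mu_c(\sinh^2r)}.
$$

### 3.4 The gap collapses at weak confinement

The second profile is the one that makes $h(r)\theta_1$ harmonic on $\mathbb H^n$:

$$
h(s)=\frac m{\sinh^ms}\int_0^s\sinh^mt\,dt,\qquad R(c)=\frac{c\int s\,hh'\,w}{\int h^2w}. \tag{3}
$$

The function $h$ does not depend on $c$. On $\mathbb H^2$ it equals $\tanh(s/2)$.

**Theorem 3.4 (The gap within a factor two, and its collapse).**

*(i) For every $n\ge2$ and $c>0$,*

$$
0<\tfrac12R(c)\le\lambda_1(c)\le R(c).
$$

*(ii) For fixed $n$, as $c\downarrow0$,*

$$
\lambda_1(c)\sim R(c)\sim
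\begin{cases}
\sqrt{2c/\pi}\;e^{-1/(2c)},&n=2,\\
4\,e^{-2/c},&n=3,\\
4(n-1)\,e^{-2(n-2)/c},&n\ge4.
\end{cases}
$$

The proof is in Appendix A.4. Since $R$ is continuous and positive, the gap lies between constant multiples of the expression in (ii) on every interval $(0,c_0]$, with constants depending on $n$ and $c_0$. This gives (c), together with a matching lower bound in every dimension.

It also gives (d), apart from the particular formula for the lower bound in [1]. That formula follows too. Let $W_B=\int_1^\infty w$, and let $\kappa_c$ be the infimum of $\int_0^1(\eta'^2+V\eta^2)w$ subject to $\eta(1)=1$. It is positive by the embedding $H^1(\frac12,1)\subset C[\frac12,1]$.

**Corollary 3.5 (The earlier explicit bounds).** *For every $n\ge2$ and $c>0$, with $h$ as in (3),*

$$
\lambda_1(c)\ge\min\Big\{\frac{n-1}{2\sinh^21},\ \frac{\kappa_c}{8W_B}\Big\} \tag{4}
$$

*and*

$$
\lambda_1(c)\ge\frac{2^{m-1}h(1)h'(1)\sinh^m1}{\sqrt{2\pi}}\;e^{-c/2}\sqrt c\;e^{-(n-1)^2/(2c)}. \tag{5}
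$$

The minimum in [1, Theorem 3.7(i)] consists of the two terms of (4) and two more, $c/2$ and $1/(8D_cW_B)$, where $D_c$ is a Hardy type constant. Hence (4) implies that bound. Inequality (5) gives an explicit $C_n$ in (d). The corollary is proved in Appendix A.5, and nothing else depends on it.

## 4 Limitations and open problems

Both asymptotic statements are for fixed $n$, and Theorem 3.4(ii) comes without an error term. We do not know the best constant that could replace $\frac12$ in Theorem 3.4(i).

We do not reprove the estimates in [1] for auxiliary quantities such as $D_c$ and $\mathrm{Var}_{\mu_c}(r)$, since the conclusions about the gap no longer need them. The sampler and the experiments of [1] are outside the scope of this note.

## A Proofs for Section 3

### A.1 Proof of Proposition 3.1

**The half-line Poincaré inequality.** Let $p=e^{-\varphi}$ be a smooth probability density on $(0,\infty)$ that vanishes at both ends and has $\varphi''\ge c$. Then every $u\in C^1(0,\infty)$ satisfies

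$$
c\,\mathrm{Var}_p(u)\le\int u'^2p, \tag{6}
$$

where the variance is infinite if $u\notin L^2(p)$. We include the classical argument. For $s<t$,

$$
c\,(u(t)-u(s))^2\le c\,(t-s)\int_s^tu'^2\le(\varphi'(t)-\varphi'(s))\int_s^tu'^2 .
$$

Integrate against $p(s)p(t)$ over $s<t$. The left side becomes $c\,\mathrm{Var}_p(u)$. By Tonelli's theorem, the coefficient of $u'(x)^2$ on the right is

$$
\iint_{s<x<t}\big(p'(s)p(t)-p(s)p'(t)\big)\,ds\,dt=p(x)\int_x^\infty p+p(x)\int_0^xp=p(x).
$$

This proves (6). By (1) it applies to $w/Z$. It also applies to $\nu$, because $\log h$ is concave.

**Division by $h$.** Let $g$ be smooth on $[0,\infty)$, with bounded support and $g(0)=0$. Since $h'(0)>0$, the function $u=g/h$ is smooth on $[0,\infty)$. Expanding $g'=u'h+uh'$ and using $A_1h=-(wh')'/w+Vh$ gives

$$
(g'^2+Vg^2)\,w=\big(u'^2+(b+U)u^2\big)h^2w+(u^2hh'w)' .
$$

The last term integrates to zero, so

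$$
\frac{\mathcal E(g)}{\int h^2w}=b\,\nu(u^2)+\nu(u'^2+Uu^2). \tag{7}
$$

Identity (7) also holds for $g=h$ and $u=1$, because $0\le h'\le h'(0)$ and $h\le h'(0)s$. The same bounds make $h(r)\theta_1$ Lipschitz, so it is an admissible test function. This proves the upper bound in (2).

**Cauchy–Schwarz.** We have $\nu(u)^2\le\nu\big((c+U)u^2\big)\,\nu\big(1/(c+U)\big)$. Together with (6) this gives

$$
\begin{aligned}
\nu(u'^2+Uu^2)&\ge\nu\big((c+U)u^2\big)-c\,\nu(u)^2\\
&\ge\nu\big((c+U)u^2\big)\,\nu\Big(\frac U{c+U}\Big)\ \ge\ \nu(u^2)\,\nu\Big(\frac{cU}{c+U}\Big).
\end{aligned}
$$

Write $\beta$ for the left side of (2). By (7), $\mathcal E(g)\ge\beta\int g^2w$. Also $\beta\le c$, since $b+U\le c$.

**Return to $\mathbb H^n$.** Write $f\in C_c^\infty(\mathbb H^n)$ as $F(r)+G(r,\theta)$, where $F$ is the spherical mean. Each $G(\cdot,\theta)$ is smooth on $[0,\infty)$, has bounded support and vanishes at $0$. Cross terms vanish on each sphere, so (S1), (6) and the last paragraph give

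$$
\begin{aligned}
\mu_c(|\nabla f|^2)&\ge\frac1Z\int F'^2w+\frac1Z\int_{S^{n-1}}\mathcal E\big(G(\cdot,\theta)\big)\,d\sigma\\
&\ge c\,\mathrm{Var}_{\mu_c}(F)+\beta\,\mu_c(G^2)\ \ge\ \beta\,\mathrm{Var}_{\mu_c}(f).
\end{aligned}
$$

Such functions $f$ are dense in $H^1(\mu_c)$ by (S2), so $\lambda_1(c)\ge\beta$. ∎

### A.2 Proof of Theorem 3.2

**The bounds.** For $h(s)=s$ we have $A_1h=(c-mP)h$, where

$$
P(s)=\frac{\coth s}s-\frac1{\sinh^2s}=\frac2s\int_0^s\frac{\sinh^2t}{\sinh^2s}\,dt .
$$

Convexity gives $\sinh t/\sinh s\le t/s$ for $t\le s$, so $0<P\le\frac23$. Proposition 3.1 therefore applies with $b=c-\frac23m$ and $U=m(\frac23-P)\in[0,\frac23m]$. It yields $b\le\lambda_1(c)\le c$, and more precisely

$$
\frac{\nu(U)}{1+2m/(3c)}\le\lambda_1(c)-b\le\nu(U). \tag{8}
$$

**The expansion.** Taylor's formula at $0$ and the boundedness of $U$ give $U=\frac{4m}{45}s^2+O(s^4)$ on the whole half-line. Integrating $(s^{j+3}w)'$ gives, for $j\ge0$,

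$$
c\,\nu(s^{j+2})=\nu\big(s^j(j+3+ms\coth s)\big).
$$

Since $1\le s\coth s\le1+s^2/3$, the cases $j=0$ and $j=2$ show that, for $c>m/3$,

$$
\frac{n+2}c\le\nu(s^2)\le\frac{n+2}{c-m/3},\qquad \nu(s^4)\le\frac{(n+2)(n+4)}{(c-m/3)^2}.
$$

Hence $\nu(U)=4m(n+2)/(45c)+O(c^{-2})$, and (8) completes the proof. ∎

### A.3 Proof of Proposition 3.3

Multiplication by $e^{-W/2}$ transforms $-L$ into

$$
-\Delta+\tfrac14c^2r^2-\tfrac c2(1+mr\coth r).
$$

The spectrum is therefore discrete by (S3). Put $\delta g=-g'-ag$. By (1),

$$
\delta(F')=A_0F,\qquad(\delta g)'=(A_1+c)g. \tag{9}
$$

Thus, for $\Lambda>0$, the maps $F\mapsto F'$ and $g\mapsto\delta g/\Lambda$ are mutually inverse between solutions of $A_0F=\Lambda F$ and of $A_1g=(\Lambda-c)g$. By (S2) it remains to check that they preserve smoothness on $\mathbb H^n$ and square integrability. Use normal coordinates $y=r\theta$.

If $F(r)$ is an eigenfunction, then $F'(r)\theta_1=\partial_{y_1}F(|y|)$ is smooth. It lies in $L^2$ because $F(r)\in H^1$.

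If $g(r)\theta_1$ is an eigenfunction, then by rotation every $g(r)\theta_i$ is smooth. So the vector field $X=g(r)\partial_r=\sum_ig(r)\theta_i\,\partial_{y_i}$ is smooth, and so is $(\delta g)(r)=-e^W\mathrm{div}(e^{-W}X)$. Since $(\delta g)'=\Lambda g\in L^2(w)$, inequality (6) gives $\delta g\in L^2(w)$.

This proves the isomorphism. Every degree one eigenvalue is nonnegative, so it has the form $\Lambda-c$ with $\Lambda>0$. Hence $\lambda^{(0)}=\lambda^{(1)}+c$. Finally, the potential in $A_\ell$ increases with $\ell$, so $\lambda^{(\ell)}\ge\lambda^{(1)}$ for $\ell\ge1$ and $\lambda_1(c)=\inf_\ell\lambda^{(\ell)}=\lambda^{(1)}$. ∎

### A.4 Proof of Theorem 3.4

**(i) The harmonic profile is concave.** The function $h$ in (3) is smooth on $[0,\infty)$ with $h(0)=0$, and $h\to1$ at infinity by l'Hôpital's rule. It satisfies $h'+m\coth(s)\,h=m$. Differentiating gives

$$
h''+m\coth(s)\,h'=Vh,\qquad\text{that is,}\qquad A_1h=cs\,h'. \tag{10}
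$$

The first identity below restates (10). The second follows on multiplying (10) by $\sinh^2s$ and differentiating:

$$
(\sinh^m(s)\,h')'=m\sinh^{m-2}(s)\,h,\qquad(\sinh^{m+2}(s)\,h'')'=-2m\sinh^{m+2}(s)\,h'. \tag{11}
$$

Integrating from $0$ shows first that $h'>0$ and then that $h''<0$ on $(0,\infty)$. Hence $q=sh'/h$ takes values in $(0,1]$. Proposition 3.1 with $b=0$ and $U=cq$ gives

$$
c\,\nu\Big(\frac q{1+q}\Big)\le\lambda_1(c)\le c\,\nu(q)=R(c), \tag{12}
$$

which proves (i).

**(ii) Gaussian integrals.** Put $k=\sinh^m(s)\,h'$ and $I[\phi]=\int\phi(s)e^{-cs^2/2}ds$. Then (12) reads

$$
\frac{c\,I[shk/(1+q)]}{I[h^2\sinh^m]}\le\lambda_1(c)\le\frac{c\,I[shk]}{I[h^2\sinh^m]}. \tag{13}
$$

For $m=1$ we have $k=\tanh(s/2)$. For $m\ge2$ we integrate the first identity in (11). As $s\to\infty$ this gives

$$
k\sim1\quad(m=1),\qquad k\sim2s\quad(m=2),\qquad k\sim\frac{m\,2^{2-m}}{m-2}e^{(m-2)s}\quad(m\ge3).
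$$

In each case $q=sk/(h\sinh^ms)\to0$.

Suppose $\phi,\psi\ge0$ are continuous on $[0,\infty)$ and independent of $c$, with $\phi\sim\psi$ at infinity and $\int\psi=\infty$. Then $I[\phi]\sim I[\psi]$ as $c\downarrow0$, because $I[\psi]\to\infty$ while each bounded interval contributes $O(1)$. We may therefore replace every integrand in (13) by its equivalent at infinity. In particular the two bounds are asymptotically equal.

Write $\gamma=\sqrt{2\pi/c}$. For $\alpha>0$, completing the square and integrating by parts give

$$
I[e^{\alpha s}]\sim\gamma\,e^{\alpha^2/(2c)},\qquad cI[se^{\alpha s}]=1+\alpha I[e^{\alpha s}],\qquad cI[s]=1,\qquad 2cI[s^2]=\gamma .
$$

The denominator in (13) is thus asymptotic to $2^{-m}\gamma\,e^{m^2/(2c)}$. Both numerators are asymptotic to

$$
1\quad(m=1),\qquad\gamma\quad(m=2),\qquad m\,2^{2-m}\gamma\,e^{(m-2)^2/(2c)}\quad(m\ge3).
$$

Dividing proves (ii). ∎

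### A.5 Proof of Corollary 3.5

Theorem 3.4(i) says that $\lambda_1(c)\ge J/(2N)$, where $N=\int h^2w$ and

$$
J=c\,I[shk]=I[(hk)']=\int(h'^2+Vh^2)\,w .
$$

The last two integrands are equal by (11). Restricting to $[0,1]$ gives $J\ge e^{-c/2}h(1)k(1)$. From $h\le1$ and $\sinh s\le e^s/2$ we get $N\le2^{-m}\gamma\,e^{m^2/(2c)}$. This proves (5).

If $c\ge1.1\,m$, Theorem 3.2 gives $\lambda_1(c)>0.4\,m>m/(2\sinh^21)$, and (4) holds. So let $c<1.1\,m$. It suffices to show that $J/N\ge\kappa_c/(4W_B)$.

For $0<t<1$, convexity of $\coth$ gives

$$
\log\frac{w(1+t)}{w(1-t)}\ge2t\,(m\coth1-c)\ge0,
$$

so $\int_0^1w\le\int_1^2w$. Put $\tau=h(1)^2$. Since $h$ increases to $1$,

$$
N\le\big(\tau+h(2)^2\big)\int_1^2w+\int_2^\infty w .
$$

The definition of $\kappa_c$, applied to $h/h(1)$, gives

$$
J\ge\tau\kappa_c+e^{-2c}\big(h(2)k(2)-h(1)k(1)\big).
$$

**The case $m\ge2$.** The substitution $v=(\sinh t/\sinh s)^m$ in (3) gives

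$$
h(s)=\int_0^1\tanh\big(\operatorname{arsinh}(v^{1/m}\sinh s)\big)\,dv,
$$

which increases with $m$. For $m=2$ we have $h(1)=\coth1-\sinh^{-2}1>0.58$. Hence $\tau>\frac13$ for all $m\ge2$. Therefore $N\le(1+\tau)W_B\le4\tau W_B$, while $J\ge\tau\kappa_c$.

**The case $m=1$.** Here $hk=h^2$, $\tau=0.2135\ldots$ and $h(2)^2=0.5800\ldots$, so $N\le W_B$. Testing with $h/h(1)$ gives $\kappa_c\le\tau^{-1}\int_0^1(h^2)'=1$. Thus

$$
J\ge(0.213+0.366\,e^{-2.2})\,\kappa_c\ge\kappa_c/4 .
$$

In both cases $J/N\ge\kappa_c/(4W_B)$, which proves (4). ∎
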